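# Uniqueness of Smooth Solutions in the Nonparametric Calibration of Gaussian Process Computer Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrating the distribution of $n$ parameters from the distribution of $m<n$ outputs of a computer model is an underdetermined problem, and nonparametric Bayesian calibration uses a prior to select one of its solutions. We ask how many of the solutions are smooth. We answer this when the model is a known realization of a Gaussian process of Matérn type with smoothness $\nu\ge 2$. Almost surely, uniqueness holds among densities in the Sobolev space $H^s$ if and only if $s\ge \nu-1+(n-m)/2$. In particular, the law of one scalar output determines a smooth joint density of any number of dependent parameters. For densities supported away from critical points and the boundary, we also find the optimal Hölder stability exponent and the minimax exponent for estimation from field observations.

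## 1. Introduction

A ***computer model*** $Q$ maps $n$ physical parameters to $m$ observable quantities. When the parameters change from one trial of an experiment to the next, their law is called the ***trial generating distribution***. Shi et al. [1] study the problem of inferring a law for the parameters from the law of the observations.

If $m<n$, an observation locates the parameters only up to a level set of dimension $n-m$, called a ***generalized contour***. Probability can be moved along the contours without changing the law of the data. In [1], a prior supplies the missing conditional distributions, and different priors yield different posteriors that all fit the data exactly.

That analysis leaves a gap in regularity. The posterior densities are shown to be continuous almost everywhere, while the trial generating densities in the synthetic examples are much smoother. This suggests a question: *can probability always be moved along the contours without destroying the smoothness of the density?* If it cannot, smoothness alone may single out the trial generating distribution.

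### 1.1. Gaussian process models and smooth solutions

If $Q$ is infinitely differentiable, smooth rearrangements are plentiful (Example A.1). However, the theory in [1] requires only one continuous derivative. Moreover, the standard statistical description of a computer code, or of its discrepancy from reality, is a realization of a Gaussian process [3, 4], often with a Matérn covariance of finite smoothness.

We study such models. The realization $Q$ is drawn once and is then fixed and known, and the field observations contain no noise. Randomness serves only to say which models are typical.

The contours of a typical model have small wrinkles, which differ from place to place. Each part of a contour therefore leaves its own trace in the high frequencies of the output distribution. Only a rough change in the parameter density can cancel these traces.

### 1.2. Overview of the results

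For a process of smoothness $\nu$, define the ***critical smoothness***
$$
s_*=\nu-1+\frac{n-m}{2}. \tag{1.1}
$$
For $\nu\ge2$, the following hold almost surely. Most of the results require only $\nu>1$.

- The calibration problem has at most one solution with a density in $H^{s_*}$. If the trial generating density lies in this space, every posterior other than the trial generating distribution fails to have a density in it.
- Uniqueness fails in $H^s$ for every $s<s_*$.
- For $s>s_*$ and densities supported away from critical points and the boundary, the minimax $L^2$ risk from $K$ field observations is
$$
K^{-s/(2s+2b+n)+o(1)},\qquad b=s_*\max\Big\{\frac nm,\ \frac{s}{s-s_*}\Big\}. \tag{1.2}
$$

The exceptional null set of models does not depend on the densities. The results therefore cover densities chosen with full knowledge of $Q$.

### 1.3. Related research

#### Approaches that select a solution

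The posterior density and its properties are developed in [1, 2], and continuity of the solution operator is studied in [6]. Solutions selected by entropy or by a moment are characterized in [5]. The consequences of nonuniqueness are discussed in [7].

#### Approaches that add information

Uy and Grigoriu [8] ask what additional information makes it possible to recover the true law, which is the closest earlier question to ours. Several experiments are combined in [9, 10]. Linnik [11] recovers the common law of independent, identically distributed inputs from the law of one statistic. We use a single experiment and assume no independence, symmetry or parametric form. To our knowledge, identification from smoothness alone has not previously been established for $m<n$.

#### Generic injectivity and occupation densities

Generic or random measurements identify members of finite-dimensional classes [12]; see also [13]. Recovery of an unknown map from measure-valued data is treated in [14]. In our problem the map is known, and the unknown is an unrestricted smooth function of more variables than the output density has.

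The output density is a weighted occupation density of $Q$. The regularity and Fourier decay of occupation densities have a long history [15, 16]. Our concern is injectivity with respect to the weight. The physical idea that a known irregular medium can encode position in a single signal appears in imaging [17].

#### Sources of the methods

We use the Gaussian inequality of Maurey and Pisier [18] and a matrix Gaussian bound of Tropp [19]. Inequalities like their combination appear in [20]. The construction of nonunique solutions adapts the Nash–Moser scheme in Hörmander's form [21], with a smoothing of the inner map as in Alinhac's paracomposition [22].

### 1.4. Outline

Section 2 formulates the problem. Section 3 states the results on uniqueness and stability, and Section 4 treats estimation. Examples and a conclusion follow in Sections 5 and 6. The appendices contain two conceptual examples and all proofs.

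## 2. Formulation of the identification problem

### 2.1. The statistical calibration problem

Let $1\le m<n$ and $\Lambda=[0,1]^n$. Any box can be reduced to this one by rescaling. Field observations are $q_j=Q(\lambda_j)$, where the unobserved $\lambda_j$ are independent with law $P^{\mathrm t}_\Lambda$. Their common law is $P_{\mathcal D}=P^{\mathrm t}_\Lambda\circ Q^{-1}$.

**Definition 2.1** ([1]). A solution of the ***abstract statistical calibration problem (aSCP)*** is a probability measure $P_\Lambda$ on $\Lambda$ with $P_\Lambda\circ Q^{-1}=P_{\mathcal D}$.

For $f\in L^1(\Lambda)$, let $Tf$ be the push-forward of $f\,d\lambda$ under $Q$. We identify $Tf$ with its density when it has one. Its Fourier transform is
$$
\widehat{Tf}(\xi)=\int_\Lambda f\,e^{-\mathrm i\xi\cdot Q}\,d\lambda .
$$
The space $H^s(\Lambda)$ consists of restrictions of functions in $H^s(\mathbb R^n)$, so it imposes no boundary condition. An unmarked norm is an $L^2$, Euclidean or operator norm.

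### 2.2. The computer model and its regular contours

**Assumption 2.2.** $Q=Q_0+Z$, where $Q_0\in C^\infty(\mathbb R^n;\mathbb R^m)$. The components of $Z$ are independent centered stationary Gaussian fields with covariances $\int e^{\mathrm i\omega\cdot(\lambda-\lambda')}S_i(\omega)\,d\omega$. For some $\nu>1$ and $0<c\le C$,
$$
c(1+|\omega|)^{-2\nu-n}\le S_i(\omega)\le C(1+|\omega|)^{-2\nu-n}.
$$

This includes Matérn fields with arbitrary length scales and arbitrarily small positive variance. The realizations are continuously differentiable, and $J_Q$ denotes the Jacobian.

**Definition 2.3.** Let $\Delta(\lambda)=\operatorname{diag}(\lambda_i(1-\lambda_i))$. A point of $\Lambda$ is ***regular*** if $J_Q\Delta$ has rank $m$ there. These points form a relatively open set $\Lambda_{\rm reg}$. A contour $Q^{-1}(q)\cap\Lambda$ is ***regular*** if it is contained in $\Lambda_{\rm reg}$.

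In the interior, regularity is the full rank condition of [1, Sec. 3.1]. On the boundary, it is the analogue for a box of the transversality condition in [1, Sec. 3.4]. We do not assume that either condition holds everywhere.

## 3. Important properties of the solution set

### 3.1. High frequencies of the output distribution

Throughout, $k$ ranges over powers of $2$. Define
$$
\mathcal E_k(f)=\Big(\sum_{\xi\in\mathbb Z^m,\ |\xi|\ge k}|\widehat{Tf}(\xi)|^2\Big)^{1/2}.
$$
Although $T$ integrates over contours, this tail retains the whole $L^2$ norm of a smooth $f$. The proof is in Sec. B.3.

**Theorem 3.1.** *Under Assumption 2.2, almost surely the following hold for every compact $\Lambda_0\subset\Lambda_{\rm reg}$.*

1. *There are $c,C>0$ such that every $f\in H^{s_*}(\Lambda)$ supported in $\Lambda_0$ satisfies*
$$
c\|f\|\le\liminf_{k\to\infty}k^{s_*}\mathcal E_k(f)\le\limsup_{k\to\infty}k^{s_*}\mathcal E_k(f)\le C\|f\|. \tag{3.1}
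$$
2. *If $(n-m)/2<t<s_*$, then $\|Tf\|_{H^t}\le C_t\|f\|_{H^t}$ for all $f\in H^t(\Lambda)$ supported in $\Lambda_0$.*

For example, let $\rho_{\rm p}$ be a smooth prior density supported in $\Lambda_{\rm reg}$. The normalizing factor in the posterior formula of [1] is $T\rho_{\rm p}$. It belongs to $H^t$ exactly when $t<s_*$.

### 3.2. Uniqueness at the critical smoothness

The main result is proved in Sec. B.4.

**Theorem 3.2.** *Under Assumption 2.2, almost surely any two densities in $H^{s_*}(\Lambda)$ with the same push-forward agree a.e. on the union of the regular contours. If*
$$
\nu>2-\frac{2}{n-m+2}, \tag{3.2}
$$
*then almost surely this union has full measure in $\Lambda$. In that case, for every $P_{\mathcal D}$, the aSCP has at most one solution with a density in $H^{s_*}(\Lambda)$.*

Condition (3.2) holds in all dimensions when $\nu\ge2$. Every posterior solves the aSCP, so a trial generating density in $H^{s_*}(\Lambda)$ is distinguished by its smoothness from all other posteriors, whatever the prior.

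Uniqueness persists under independent additive noise of known law. Indeed, $\widehat{Tf}$ is entire, and the characteristic function of the noise is nonzero near the origin.

### 3.3. Nonuniqueness below the critical smoothness

The elementary way to move probability along contours produces perturbations as smooth as $J_Q$, which suggests a threshold of $\nu-1$. The next theorem, proved in Sec. B.5, gains half a derivative for each dimension of the contour.

**Theorem 3.3.** *Under Assumption 2.2, almost surely the following holds for every open ball $W\subset\Lambda$. The continuous functions $u\in\bigcap_{s<s_*}H^s$ with compact support in $W$ and $Tu=0$ form an infinite-dimensional space.*

Each such $u$ has integral zero. If $\rho\in H^s(\Lambda)$, $s<s_*$, is a density with a positive lower bound on $W$, then $\rho+\tau u$ solves the same aSCP for small $\tau$. Thus the exponent in Theorem 3.2 cannot be lowered.

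### 3.4. Stability of the smooth solution

**Assumption 3.4.** $s>s_*$, and $\Lambda_0$ is a compact subset of $\Lambda_{\rm reg}\cap\operatorname{int}\Lambda$ with nonempty interior.

Let $b$ be as in (1.2). The next result is proved in Sec. B.6.

**Theorem 3.5.** *Under Assumption 2.2, almost surely the following holds for all $s,\Lambda_0$ satisfying Assumption 3.4. An estimate*
$$
\|f\|\le C\,\|Tf\|^{\theta}\,\|f\|_{H^s}^{1-\theta}\qquad\text{for all }f\in H^s\text{ supported in }\Lambda_0
$$
*holds if $0<\theta<s/(s+b)$ and fails if $s/(s+b)<\theta\le1$.*

The two terms in $b$ come from two requirements for resolving the density up to frequency $\ell$ using output frequencies near $k$. There must be enough equations, so $k^m\ge\ell^n$. Also, the fine structure of the density must not mask the wrinkles of the contours, so $k^{s_*-s}\le\ell^{-s}$. The least such $k$ satisfies $k^{s_*}=\ell^b$.

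## 4. Estimating the trial generating distribution

### 4.1. A least squares estimator

Let $\Gamma=[-\pi,\pi]^n$. Let $\mathcal P_\ell\subset L^2(\Gamma)$ be spanned by $e_\zeta=(2\pi)^{-n/2}e^{\mathrm i\zeta\cdot\lambda}$ for $\zeta\in\mathbb Z^n$, $|\zeta|\le\ell$, and set
$$
\Xi_k=\{\xi\in\mathbb Z^m:k\le|\xi|<2k\}.
$$
From the countable family of smooth cutoffs fixed in Sec. B.2, choose $\chi$ equal to $1$ on $\Lambda_0$ and supported in $\Lambda_{\rm reg}\cap\operatorname{int}\Lambda$.

**Algorithm 4.1** (Estimating the trial generating density).

1. Choose $b'>b$. Set $\ell=K^{1/(2s+2b+n)}$, and let $k$ be the least power of $2$ with $k^{s_*}\ge\ell^{b'}$.
2. Compute $\hat y_\xi=K^{-1}\sum_{j=1}^K e^{-\mathrm i\xi\cdot q_j}$ for $\xi\in\Xi_k$.
3. Return the real part of the minimizer over $p\in\mathcal P_\ell$ of
$$
k^{2s_*}\sum_{\xi\in\Xi_k}\big|\widehat{T(\chi p)}(\xi)-\hat y_\xi\big|^2+\|(1-\chi)p\|^2_{L^2(\Gamma)}.
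$$

### 4.2. Statistical properties of the estimator

Let $\mathcal F$ be the set of densities supported in $\Lambda_0$ with $\|\rho\|_{H^s}+\|\rho\|_\infty\le B$. We take $B$ large enough that some smooth density supported in $\Lambda_0$ satisfies this inequality strictly. The following result is also proved in Sec. B.6.

**Theorem 4.2.** *Under Assumption 2.2, almost surely, for all $s,\Lambda_0$ satisfying Assumption 3.4 and all such $B$,*
$$
\inf_{\hat\rho}\sup_{\rho\in\mathcal F}\mathbb E_\rho\|\hat\rho-\rho\|=K^{-s/(2s+2b+n)+o(1)}.
$$
*Here $Q$ is fixed, the expectation is over the $K$ observations, and estimators may depend on $Q$. Algorithm 4.1 comes within any prescribed $\epsilon>0$ of this exponent when $b'$ is close enough to $b$.*

## 5. Examples

**Example 5.1.** Consider the exponential decay model $Q_0(\lambda)=\lambda_1e^{-2\lambda_2}$ of [1], with a known Matérn perturbation of smoothness $\nu=5/2$. Then $s_*=2$. The product of two $\mathrm{Beta}(12,12)$ densities, used in [1] to generate data, is almost surely the only solution of its aSCP in $H^2(\Lambda)$. There are infinitely many solutions in each $H^s(\Lambda)$ with $s<2$.

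Extended by zero to a larger box, this density belongs to $H^{11}$. Since $\partial_1Q_0\ge e^{-2}$, the unit square contains no critical point with probability tending to one as the variance of $Z$ tends to zero. On that event Theorem 4.2 applies with $b=4$ and gives the rate $K^{-11/32+o(1)}$. Observing both parameters directly gives the classical rate $K^{-11/24}$ over this class.

**Example 5.2.** The epidemic example in [1] has $n=15$ and $m=2$. With these dimensions and $\nu=5/2$, the threshold is $s_*=8$. For $s=10$ we have $b=60$, and the minimax rate is $K^{-2/31+o(1)}$. The distribution is identified, but the rate is so slow that prior information remains essential in practice.

## 6. Conclusion

For Gaussian process computer models, the indeterminacy of calibration disappears exactly at Sobolev smoothness $\nu-1+(n-m)/2$. Above this threshold, and under Assumption 3.4, one experiment determines the trial generating density at the polynomial rate (1.2).

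The results concern typical models of finite smoothness that are known exactly. They do not apply to an infinitely differentiable simulator, and they do not count model evaluations. The minimax rate is determined only up to a factor $K^{o(1)}$. When (3.2) fails, we have proved uniqueness only on the regular contours.

## References

1. H. Shi, L. Yang, J. Chi, D. Bingham, T. Butler, D. Estep, and H. Wang, *Nonparametric Bayesian calibration of computer models*, arXiv:2509.22597.
2. T. Butler, J. Jakeman, and T. Wildey, *Combining push-forward measures and Bayes' rule to construct consistent solutions to stochastic inverse problems*, SIAM J. Sci. Comput., 40 (2018).
3. J. Sacks, W. J. Welch, T. J. Mitchell, and H. P. Wynn, *Design and analysis of computer experiments*, Statist. Sci., 4 (1989).
4. M. C. Kennedy and A. O'Hagan, *Bayesian calibration of computer models*, J. R. Stat. Soc. B, 63 (2001).
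5. Q. Li, M. Oprea, L. Wang, and Y. Yang, *Inverse problems over probability measure space*, arXiv:2504.18999.
6. A. Prasadan, D. Estep, and D. Bingham, *Continuity of the solution of a non-parametric Bayesian statistical calibration procedure*, arXiv:2603.20665.
7. P. W. Marcy and R. E. Morrison, *"Stochastic inverse problems" and changes-of-variables*, arXiv:2211.15730.
8. W. I. T. Uy and M. D. Grigoriu, *Specification of additional information for solving stochastic inverse problems*, SIAM J. Sci. Comput., 41 (2019).
9. T. Jiang, T. Butler, T. Wildey, T. Kutta, and H. Wang, *Iterative data-consistent inversion with multiple push-forward constraints*, arXiv:2603.00033.
10. H. Shi and D. Estep, *An iterative procedure for statistical calibration*, arXiv:2611.33561.
11. Yu. V. Linnik, *Determining the probability distribution by a statistics distribution*, Teor. Veroyatnost. i Primenen., 1 (1956).
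12. T. Sauer, J. A. Yorke, and M. Casdagli, *Embedology*, J. Stat. Phys., 65 (1991).
13. *Inverse problems with a single random measurement*, arXiv:2612.13517.
14. J. Botvinick-Greenhouse and Y. Yang, *On the unique recovery of transport maps and vector fields from finite measure-valued data*, arXiv:2604.07671.
15. D. Geman and J. Horowitz, *Occupation densities*, Ann. Probab., 8 (1980).
16. L. Galeati and M. Gubinelli, *Prevalence of $\rho$-irregularity and related properties*, arXiv:2004.00872.
17. P. Kruizinga et al., *Compressive 3D ultrasound imaging using a single sensor*, Sci. Adv., 3 (2017).
18. G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, in Lecture Notes in Math. 1206, Springer, 1986.
19. J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).
20. D. Huang and J. A. Tropp, *From Poincaré inequalities to nonlinear matrix concentration*, Bernoulli, 27 (2021).
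21. L. Hörmander, *The boundary problems of physical geodesy*, Arch. Rational Mech. Anal., 62 (1976).
22. S. Alinhac, *Paracomposition et opérateurs paradifférentiels*, Comm. Partial Differential Equations, 11 (1986).
23. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

## Appendix A. Conceptual examples

**Example A.1.** Let $n=2$, $m=1$ and $\psi\in C_c^\infty(\operatorname{int}\Lambda)$. Set $u=\partial_1Q\,\partial_2\psi-\partial_2Q\,\partial_1\psi$. For smooth $g$, integration by parts gives
$$
\int g'(Q)\,u\,d\lambda=\int\big(\partial_1[g(Q)]\,\partial_2\psi-\partial_2[g(Q)]\,\partial_1\psi\big)\,d\lambda=0.
$$
Hence $Tu=0$. If $Q$ is smooth and nonconstant, this gives nonzero smooth perturbations.

**Example A.2.** This formal calculation explains (1.1) and is not used in the proofs. Let $m=1$ and $Q=\lambda_1+Z$ with $Z$ small. For smooth, compactly supported $f$ and large $\xi$,
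$$
\widehat{Tf}(\xi)\approx-\mathrm i\xi\int f\,e^{-\mathrm i\xi\lambda_1}Z\,d\lambda .
$$
The right side has variance of order $|\xi|^{2-2\nu-n}\|f\|^2$. Summing over $|\xi|\ge k$ gives $k^{-2s_*}\|f\|^2$.

## Appendix B. Proofs

### B.1. Background on Gaussian fields and matrices

Fix $\vartheta>0$ with $2\vartheta<\min\{1,\nu-1\}$. Constants $c,C$ may change from line to line.

Consider the part of $Z$ with frequencies in a symmetric subset of $\{\ell\le1+|\omega|<2\ell\}$. Its derivatives of order $j$ have variance $O(\ell^{2(j-\nu)})$. By Sobolev embedding on cubes of side $1/\ell$ and interpolation, its $C^a(\Gamma)$ norm is $O(\ell^{a-\nu+\epsilon})$ in $L^r(\mathbb P)$ for every $r<\infty$ and $\epsilon>0$.

Summing over dyadic $\ell$ shows that $Q\in C^a$ for $a<\nu$. Let $V$ be the part of $Z$ with frequencies $|\omega|>\kappa$, and let $U=Q-V$. Then $U$ and $V$ are independent, and the same sums give
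$$
\|V\|_{C^{1+\vartheta}}=O(\kappa^{-\vartheta}),\qquad \|U\|_{C^j}=O(\kappa^{j-1-\vartheta})\quad(j\ge2) \tag{B.1}
$$
in every $L^r(\mathbb P)$.

Next, suppose that $\|F\|_{C^{1+\vartheta}(\Gamma)}\le R$ and $|J_F^\top\xi|\ge|\xi|/R$ on $\Omega\subset\Lambda$. We can cover $\Omega$ by a bounded number of balls on which $F$ and $n-m$ linear functions form $C^{1+\vartheta}$ coordinates, with bounds depending only on $R$. Hence
$$
\int_\Omega|g(F)|\,d\lambda\le C_R\int|g|\,dq. \tag{B.2}
$$
For $2\pi$-periodic $g$, the last integral may be taken over one period. These coordinates also show that $T$ is bounded in $L^2$ on functions supported in a compact subset of $\Lambda_{\rm reg}$. It is bounded in $C^\vartheta$ if that subset is interior.

**Theorem B.1.** *Let $V,V'$ be independent copies of a centered Gaussian element of $C(\Gamma;\mathbb R^m)$. Let $F$ be a bounded $C^1$ map into the complex $d_1\times d_2$ matrices, with bounded derivative. Write $F'=DF(V)[V']$, let $\mathbb E'$ denote expectation over $V'$, and set*
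$$
v=\sup_{\|x\|=1}\mathbb E'\|F'x\|^2+\sup_{\|y\|=1}\mathbb E'\|F'^*y\|^2.
$$
*Then, for $r\ge2$,*
$$
\big(\mathbb E\|F(V)-\mathbb EF(V)\|^r\big)^{1/r}\le C\sqrt{r+\log(d_1+d_2)}\,\big(\mathbb Ev^{r/2}\big)^{1/r}.
$$

*Proof.* We follow [18]. The path $V\sin\theta+V'\cos\theta$ and its derivative have the joint law of $(V,V')$ for each $\theta$. Integrating $DF$ along this path over $[0,\pi/2]$ and applying Jensen's inequality gives
$$
\mathbb E\|F-\mathbb EF\|^r\le(\pi/2)^r\,\mathbb E\|F'\|^r.
$$
Given $V$, the matrix $F'$ is centered Gaussian. By [19, Theorem 1.5], $\mathbb P'(\|F'\|\ge x)\le(d_1+d_2)e^{-x^2/(2v)}$. Integrating this bound proves the result. ∎

### B.2. The push-forward on trigonometric polynomials

Fix a countable family of cutoffs $\chi\in C_c^\infty(\operatorname{int}\Gamma)$ with $0\le\chi\le1$. We choose it so that, for any compact set inside an open subset of $\operatorname{int}\Gamma$, some member equals $1$ on the compact set and is supported in the open set.

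Put $w=\chi1_\Lambda$ and $\Omega=\Lambda\cap\operatorname{supp}\chi$. Call $\chi$ ***admissible*** if $\Omega\subset\Lambda_{\rm reg}$. For $f\in L^2(\Gamma)$, define
$$
A_kf=\Big(\int wf\,e^{-\mathrm i\xi\cdot Q}\,d\lambda\Big)_{\xi\in\Xi_k}.
$$
If $\chi$ is admissible, (B.2) applied to the adjoint gives $\sup_k\|A_k\|<\infty$. Let $\Pi_\ell$ be the orthogonal projection onto $\mathcal P_\ell$.

**Theorem B.2.** *Almost surely, for every admissible $\chi$ there are $c_0,c,C>0$ such that the following hold for each $0<\epsilon<m/n$.*

1. *For all large $k$ and $1\le\ell\le c_0k$,*
$$
\|A_k\Pi_\ell\|\le k^{\epsilon-s_*}\big(1+\ell^{n/2}k^{-m/2}\big). \tag{B.3}
$$
2. *As $k\to\infty$, uniformly over $p\in\mathcal P_\ell$ with $\ell\le k^{m/n-\epsilon}$,*
$$
c\|wp\|^2-o(1)\|p\|^2\le k^{2s_*}\|A_kp\|^2\le C\|wp\|^2+o(1)\|p\|^2. \tag{B.4}
$$

*Proof.* **Step 1: Conditioning on low frequencies.** Let $\mathcal Q_R$ be the set of maps $F$ with $\|F\|_{C^{1+\vartheta}(\Gamma)}\le R$ and $|\Delta J_F^\top\xi|\ge|\xi|/R$ on $\Omega$. We normalize the Hölder norm to dominate the operator norm of the Jacobian. Admissibility implies $Q\in\mathcal Q_R$ for some integer $R$. By countability, we may fix $\chi$, $R$ and a rational $\epsilon$.

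Choose $\eta>0$ and an integer $N$ with
$$
\eta(4\nu+n)<\min\{\epsilon/2,\nu-1\},\qquad \eta(N-1)\ge\nu+2n.
$$
Split $Q=U+V$ at $\kappa=k^{1-\eta}$, and put $\beta=k\kappa^{-\nu-n/2}$. Then
$$
\beta k^{m/2}=k^{-s_*+\eta(\nu+n/2)}\le k^{-s_*+\epsilon/4}. \tag{B.5}
$$
Let $\mathcal G_k$ be the event that $U\in\mathcal Q_{2R}$ and $\|U\|_{C^j}\le\kappa^{j-1}$ for $2\le j\le N$. By (B.1) and Borel–Cantelli, almost surely on $\{Q\in\mathcal Q_R\}$ this event occurs for all large $k$.

For the rest of the proof, condition on a value of $U$ for which $\mathcal G_k$ holds, and take expectations over $V$. Write $X\prec a$ if $(\mathbb EX^r)^{1/r}\le C_{r,\delta}k^\delta a$ for all $r\ge2$ and $\delta>0$, uniformly in $U$ and $\ell$.

Such a bound makes $X>k^\delta a$ less probable than any power of $1/k$. There are only polynomially many spaces $\mathcal P_\ell$ with $\ell\le k$. Borel–Cantelli therefore converts each bound $X\prec a$ into an almost sure bound $X\le k^\delta a$ for all large $k$ and all these spaces.

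**Step 2: The mean.** Put $c_0=1/(8R)$. For $\xi\in\Xi_k$ and $|z|\le2c_0k$, the phase $\Phi=z\cdot\lambda-\xi\cdot U$ satisfies $|\Delta\nabla\Phi|\ge k/(4R)$ on $\Omega$.

The vector field $X=\Delta^2\nabla\Phi/|\Delta\nabla\Phi|^2$ is tangent to every face of $\Lambda$ and satisfies $X\cdot\nabla\Phi=1$. Also $|\partial^\alpha X|\le Ck^{-1}\kappa^{|\alpha|}$ for $|\alpha|\le N-1$. Integrating by parts $N-1$ times along $X$ produces no boundary terms and gives
$$
\Big|\int w\,e^{\mathrm i(z\cdot\lambda-\xi\cdot U)}d\lambda\Big|\le C(\kappa/k)^{N-1}\le Ck^{-\nu-2n}. \tag{B.6}
$$
For $\ell\le c_0k$, let $M$ be the matrix of $A_k$ on $\mathcal P_\ell$, viewed as a function of $V$. By stationarity, $\mathbb Ee^{-\mathrm i\xi\cdot V(\lambda)}$ does not depend on $\lambda$. Thus (B.6) bounds each entry of $\mathbb EM$, and $\|\mathbb EM\|\le Ck^{-\nu-n}\le C\beta$.

**Step 3: The operator norm.** For $y\in\mathbb C^{\Xi_k}$, define
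$$
G_y(q)=k^{-1}\sum_{\xi\in\Xi_k}\bar y_\xi\,\xi\,e^{-\mathrm i\xi\cdot q}.
$$
In the notation of Theorem B.1, $\langle M'p,y\rangle=-\mathrm ik\int wp\,G_y(Q)\cdot V'\,d\lambda$. The spectral densities of $V'$ are at most $C\kappa^{-2\nu-n}$, so Plancherel's theorem gives
$$
\mathbb E'|\langle M'p,y\rangle|^2\le C\beta^2\int_\Omega|p|^2|G_y(Q)|^2\,d\lambda. \tag{B.7}
$$
Let $Y=\sup_{\|y\|=1}\int_\Omega|G_y(Q)|^2d\lambda$. We always have $Y\le Ck^m$. By (B.2), $Y\le C$ when $Q\in\mathcal Q_{4R}$. By (B.1), this condition fails with probability smaller than any power of $1/k$. Hence $Y\prec1$.

Sum (B.7) first over the coordinate vectors $y$, and separately over $p=e_\zeta$. This gives
$$
\mathbb E'\|M'p\|^2\le C\beta^2k^m\|p\|^2,\qquad
\mathbb E'\|M'^*y\|^2\le C\beta^2\ell^nY\|y\|^2. \tag{B.8}
$$
Theorem B.1 and Step 2 yield $\|M\|\prec\beta(k^{m/2}+\ell^{n/2})$. Together with (B.5), this proves (B.3).

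**Step 4: Concentration of $M^*M$.** Since the spaces $\mathcal P_\ell$ are nested, it suffices for (B.4) to take $\ell=k^{m/n-\epsilon}$. For deterministic $y$, apply Theorem B.1 to the column $M^*y$. By (B.8) and Step 2,
$$
\|M^*y\|\prec\beta\ell^{n/2}\|y\|.
$$
Put $y_{q,i}=(k^{-1}\xi_ie^{-\mathrm i\xi\cdot q})_{\xi\in\Xi_k}$. Uniformly in $q$,
$$
\Psi(q):=\sum_{|\zeta|\le\ell}|G_{Me_\zeta}(q)|^2=\sum_{i=1}^m\|M^*y_{q,i}\|^2\prec\beta^2\ell^nk^m.
$$
The function $\Psi$ is a trigonometric polynomial of degree at most $4k$. Nikolskii's inequality $\|\Psi\|_\infty\le Ck^{m/r}\|\Psi\|_{L^r}$, with $r$ arbitrarily large, gives $\|\Psi\|_\infty\prec\beta^2\ell^nk^m$.

The derivative of $M^*M$ is the Hermitian matrix $M^*M'+M'^*M$. For $\|p\|=1$, (B.7) and (B.8) imply
$$
\mathbb E'\|M^*M'p\|^2=\sum_{|\zeta|\le\ell}\mathbb E'|\langle M'p,Me_\zeta\rangle|^2\le C\beta^2\|\Psi\|_\infty,
$$
$$
\mathbb E'\|M'^*Mp\|^2\le C\beta^2\ell^nY\|M\|^2.
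$$
Both right sides are $\prec\beta^4\ell^nk^m$. By Theorem B.1, (B.5) and $n\ge2$,
$$
\|M^*M-\mathbb EM^*M\|\prec\beta^2k^m(\ell^n/k^m)^{1/2}\le k^{-2s_*-\epsilon/2}. \tag{B.9}
$$

**Step 5: The expectation of $M^*M$.** Fix $p\in\mathcal P_\ell$ and $\xi\in\Xi_k$, and put $u=wp\,e^{-\mathrm i\xi\cdot U}$. The spectral density of $\xi\cdot V$ is
$$
\sigma(\omega)=1_{\{|\omega|>\kappa\}}\sum_i\xi_i^2S_i(\omega).
$$
It satisfies $\|\sigma\|_\infty\le C\beta^2$ and $\|\sigma\|_1\le Ck^2\kappa^{-2\nu}\to0$. Expanding the Gaussian characteristic function in powers of the covariance gives the exact identity
$$
\mathbb E|(Mp)_\xi|^2=e^{-\|\sigma\|_1}\Big(|\hat u(0)|^2+\sum_{j\ge1}\frac1{j!}\int|\hat u|^2\,\sigma^{*j}\,d\omega\Big). \tag{B.10}
$$
Since $\|\sigma^{*j}\|_\infty\le\|\sigma\|_\infty\|\sigma\|_1^{j-1}$, the terms with $j\ge2$ total at most
$$
Ck^4\kappa^{-4\nu-n}\|p\|^2=o(k^{2-2\nu-n})\|p\|^2.
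$$
By (B.6), $|\hat u(\omega)|\le Ck^{-\nu-3n/2}\|p\|$ for $|\omega|\le c_0k$. Hence $|\hat u(0)|^2$ and the part of the $j=1$ term over this ball are also $o(k^{2-2\nu-n})\|p\|^2$. Outside the ball, $\sigma\le Ck^{2-2\nu-n}$. It follows that
$$
\mathbb E|(Mp)_\xi|^2\le k^{2-2\nu-n}\big(C\|wp\|^2+o(1)\|p\|^2\big).
$$

For the lower bound, note that $\|\nabla p\|\le\ell\|p\|$. Also, the integral of $|p|^2$ over a slab of width $h$ parallel to a face is at most $C\ell h\|p\|^2$. Therefore, for $C_0\ge1$ and $|z|\le1/(C_0k)$,
$$
\|u(\cdot+z)-u\|\le\frac{4R}{C_0}\|wp\|+C(\ell/k)^{1/2}\|p\|.
$$
By Plancherel's theorem, the average of $\|u(\cdot+z)-u\|^2$ over these $z$ is at least $c\int_{|\omega|>C_0k}|\hat u|^2d\omega$, where $c$ depends only on $n$. Choosing $C_0$ large in terms of $R$ and $n$, we obtain
$$
(2\pi)^{-n}\int_{c_0k<|\omega|\le C_0k}|\hat u|^2d\omega\ge\tfrac12\|wp\|^2-o(1)\|p\|^2.
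$$
On this annulus, $\sigma\ge ck^{2-2\nu-n}$ for large $k$. All terms in (B.10) are nonnegative, so this gives the matching lower bound.

Finally, $\Xi_k$ has cardinality comparable to $k^m$, and $2-2\nu-n+m=-2s_*$. Summing over $\xi$ and using (B.9) proves (B.4). ∎

We record a consequence for periodic $f\in H^a(\Gamma)$, $a>0$. Let $1\le\ell\le k^{m/n}$. Split $\Pi_{c_0k}f-\Pi_\ell f$ into $O(\log k)$ pieces with frequencies between $x/2$ and $x$, where $\ell\le x\le c_0k$. Each piece has norm at most $Cx^{-a}\|f\|_{H^a}$.

Apply (B.3) to each piece. The function $x^{n/2-a}k^{-m/2}$ is monotone in $x$, so it is at most $\ell^{-a}+k^{(n-m)/2-a}$. Hence, for each $\epsilon>0$ and all large $k$,
$$
k^{s_*}\|A_k(f-\Pi_\ell f)\|\le k^\epsilon\big(\ell^{-a}+k^{(n-m)/2-a}\big)\|f\|_{H^a}+Ck^{s_*}\|f-\Pi_{c_0k}f\|. \tag{B.11}
$$
In particular,
$$
k^{s_*}\|A_k(f-\Pi_\ell f)\|\le Ck^\epsilon\big(\ell^{-a}+k^{s_*-a}\big)\|f\|_{H^a}. \tag{B.12}
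$$

### B.3. Proof of Theorem 3.1

Choose an admissible $\chi$ equal to $1$ on $\Lambda_0$. Extend $f$ to a periodic function on $\Gamma$ with comparable Sobolev norm. Then $A_kf=(\widehat{Tf}(\xi))_{\xi\in\Xi_k}$.

For Part 1, take $a=s_*$, $\ell=k^{m/(2n)}$ and $\epsilon$ small in (B.11). The first term on the right tends to zero because $\nu>1$. The second tends to zero because it is bounded by the tail of the convergent series defining $\|f\|_{H^{s_*}}$.

Apply (B.4) to $\Pi_\ell f$, noting that $\|w\Pi_\ell f\|\to\|f\|_{L^2(\Lambda)}$. This proves (3.1) with $\|A_kf\|$ in place of $\mathcal E_k(f)$. The identity $\mathcal E_k(f)^2=\sum_{j\ge0}\|A_{2^jk}f\|^2$ then gives (3.1).

For Part 2, take $\ell=1$, $a=t$ and $\epsilon<s_*-t$. By (B.3) and (B.11),
$$
\|A_kf\|\le Ck^{\epsilon-s_*}\|f\|_{H^t}+C\|f-\Pi_{c_0k}f\|.
$$
Thus $\sum_kk^{2t}\|A_kf\|^2\le C\|f\|_{H^t}^2$, which bounds the $H^t$ norm of the periodization of $Tf$. By a smooth partition of unity, we may assume that $Q(\operatorname{supp}f)$ has diameter less than $1$. The periodic and Euclidean Sobolev norms are then equivalent. ∎

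### B.4. Proof of Theorem 3.2

**Uniqueness near a regular contour.** Let $f\in H^{s_*}(\Lambda)$ satisfy $Tf=0$, and suppose that the contour at $q_0$ is regular. Put $d=|Q-q_0|$. By compactness, $\Lambda_0=\{\lambda\in\Lambda:d\le2r\}$ lies in $\Lambda_{\rm reg}$ for some $0<r<1/2$.

For $0<\tau<r/2$, choose smooth functions $\theta_1,\theta_2:\Lambda\to[0,1]$ such that

- $\theta_1=1$ where $d\le r$, and $\theta_1=0$ where $d\ge r+\tau$;
- $\theta_2=0$ where $d\le r-2\tau$, and $\theta_2=1$ where $d\ge r-\tau$.

The function $g_1=T(\theta_1f)$ vanishes for $|q-q_0|\le r$. It agrees with $g_2=T(\theta_1\theta_2f)$ for $|q-q_0|\ge r-\tau$. Hence $g_1=\psi g_2$ for a smooth $2\pi$-periodic $\psi$ with $0\le\psi\le1$.

Split the Fourier series of $g_2$ at frequency $k/2$. The Fourier coefficients of $\psi$ decay rapidly, so
$$
\mathcal E_k(\theta_1f)\le\mathcal E_{k/2}(\theta_1\theta_2f)+o(k^{-s_*}).
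$$
Theorem 3.1 gives $\|\theta_1f\|\le C\|\theta_1\theta_2f\|$, with $C$ independent of $\tau$. By (B.2), the measure of $\{r-2\tau\le d\le r+\tau\}$ tends to zero with $\tau$. Therefore $f=0$ a.e. on $\{d\le r\}$. Countably many such sets cover the regular contours.

**Almost every contour is regular.** At each fixed point, $J_Q$ is a nondegenerate Gaussian matrix. By Fubini's theorem, $\Lambda\setminus\Lambda_{\rm reg}$ is almost surely null. By (B.2), the regular points mapped into any given null set also form a null set. It remains to show that $Q(\Lambda\setminus\Lambda_{\rm reg})$ is null under (3.2).

Choose $\alpha$ with
$$
\frac{n-m}{n-m+2}<\alpha<\min\{1,\nu-1\},
$$
and work on the event $\|Q\|_{C^{1+\alpha}}\le R$. Consider a relatively open face of $\Lambda$ of dimension $j$, including the interior as the case $j=n$. If $j<m$, its image is null.

If $j\ge m$, let $J$ be the $m\times j$ Jacobian along the face. Its law has a density bounded uniformly in the point. A union bound over a $t$-net of the unit sphere of $\mathbb R^m$ gives
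$$
\mathbb P\big(\sigma_{\min}(J)\le t,\ \|J\|\le R\big)\le Ct^{j-m+1}.
$$
Divide the face into cubes of side $h$. If a cube contains a nonregular point of the face, then $\sigma_{\min}(J)\le Ch^\alpha$ at its center. By Taylor's theorem, its image has measure at most $Ch^{m+\alpha}$. The expected total measure of these images, on our event, is at most
$$
Ch^{-j}\,h^{\alpha(j-m+1)}\,h^{m+\alpha}=Ch^{\alpha(j-m+2)-(j-m)}.
$$
This tends to zero with $h$. Taking the union over faces and integers $R$ completes the proof. ∎

### B.5. Proof of Theorem 3.3

We first show that an output perturbation can be realized on a small ball with an arbitrarily small loss of smoothness. Fix a realization of $Q$ satisfying Theorem 3.1.

**Theorem B.3.** *Let $W_0$ be a ball centered at $\lambda_0$ with closure in $\Lambda_{\rm reg}\cap\operatorname{int}\Lambda$, and put $q_0=Q(\lambda_0)$. There are $0<r<1/2$ and linear maps $g\mapsto h_j\in C_c^\infty(W_0)$, $j\ge0$, defined for $g\in L^2$ supported in $\{|q-q_0|\le r\}$, with the following properties. For $0<t<s_*$ and $a\ge0$,*
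$$
\|h_j\|_{H^a}\le C2^{j(a-t)}\|g\|_{H^t},\qquad
\Big\|g-T\sum_{i\le j}h_i\Big\|\le C2^{-jt}\|g\|_{H^t},
$$
*and $\|h_j\|_\infty\le C2^{-j\vartheta/2}\|g\|_{C^\vartheta}$.*

*Proof.* Take a nonnegative $\phi_*\in C_c^\infty(W_0)$ with $\phi_*(\lambda_0)>0$. Then $T\phi_*$ is $C^\vartheta$ and positive near $q_0$. Multiplying $\phi_*$ by $(\psi/T\phi_*)\circ Q$, for a suitable cutoff $\psi$, gives $\phi\in C_c^\vartheta(W_0)$ with $T\phi=1$ on a ball $\{|q-q_0|\le2r\}$. For every $\gamma$ supported in this ball,
$$
T\big(\phi\,\gamma(Q)\big)=\gamma. \tag{B.13}
$$
This right inverse is too rough, so we smooth it and correct the error repeatedly.

Put $\ell_j=2^j\ell_0$, with $\ell_0$ a large constant. Let $\mathcal S_j$ be convolution at scale $1/\ell_j$ with a real smooth kernel supported in the unit ball. We require the kernel to have integral one and vanishing moments of orders $1,\dots,\lceil s_*\rceil+1$.

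Set $\phi_j=\mathcal S_j\phi$ and $F_j=\mathcal S_jQ$. Standard mollifier estimates give
$$
\|\phi-\phi_j\|_\infty+\|Q-F_j\|_{C^1}+\ell_j\|Q-F_j\|_\infty\le C\ell_j^{-\vartheta}.
$$
They also give $|\partial^\alpha\phi_j|\le C\ell_j^{|\alpha|}$ and, for $|\alpha|\ge1$, $|\partial^\alpha F_j|\le C\ell_j^{|\alpha|-1}$. For large $\ell_0$, all $\phi_j$ are supported in $W_0$. Moreover, (B.2) holds on $W_0$, with one constant, for all maps on the segments joining $Q$ to the $F_j$.

Starting from $g_{-1}=0$ and $e_{-1}=g$, define for $j\ge0$
$$
g_j=g_{j-1}+e_{j-1},\qquad \gamma_j=\mathcal S_jg_j-\mathcal S_{j-1}g_{j-1},
$$
$$
h_j=\phi_j\,\gamma_j(F_j),\qquad e_j=\gamma_j-Th_j.
$$
For large $\ell_0$, step $j$ enlarges supports in the output space by at most $3/\ell_j$. Taking $\ell_0\ge6/r$ keeps them in the ball where (B.13) holds. Telescoping gives
$$
g-T\sum_{i\le j}h_i=(I-\mathcal S_j)g_j+e_j. \tag{B.14}
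$$

Write $\|\cdot\|_a$ for the $H^a$ norm, and set
$$
x_j=\sum_{i=-1}^{j-1}\big(\|e_i\|_t+\ell_i^t\|e_i\|_0\big).
$$
Since $\gamma_j=(\mathcal S_j-\mathcal S_{j-1})g_{j-1}+\mathcal S_je_{j-1}$, we have $\|\gamma_j\|_a\le C\ell_j^{a-t}x_j$ for all $a\ge0$. The chain rule and (B.2) then give
$$
\|h_j\|_a\le C\ell_j^{a-t}x_j, \tag{B.15}
$$
first for integer $a$ and then by interpolation.

By (B.13), $e_j=T\big(\phi\,\gamma_j(Q)-\phi_j\,\gamma_j(F_j)\big)$. Hence
$$
\|e_j\|_0\le C\ell_j^{-\vartheta}\|\gamma_j\|_0+C\ell_j^{-1-\vartheta}\|\gamma_j\|_1\le C\ell_j^{-t-\vartheta}x_j.
$$
Choose $t'$ with $\max\{t,(n-m)/2\}<t'<s_*$. Theorem 3.1(2) and (B.15) give $\|e_j\|_{t'}\le C\ell_j^{t'-t}x_j$. Interpolating between the last two bounds yields
$$
\|e_j\|_t\le C\ell_j^{-\vartheta(1-t/t')}x_j.
$$
Thus $x_{j+1}\le(1+C\ell_j^{-\vartheta(1-t/t')})x_j$. The product of these factors converges, so $\sup_jx_j\le C\|g\|_t$. The first two assertions follow from (B.14) and (B.15).

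The operator $T$ is also bounded in the supremum and $C^\vartheta$ norms. The same estimates therefore apply to the same sequence with $C^a$ in place of $H^a$ and $(t,t')=(\vartheta/2,\vartheta)$. This proves the last assertion. ∎

*Proof of Theorem 3.3.* The nonregular points form a null set, so $W$ contains an interior regular point $\lambda_0$. Since $m<n$, the implicit function theorem gives a second regular point $\lambda_1\in W$ on the same contour.

Choose disjoint balls $W_0,W_1$ about these points, with closures in $W\cap\Lambda_{\rm reg}$. Shrink $W_1$ until $|Q-q_0|\le r$ on it, with $r$ from Theorem B.3.

For $u\in C_c^\infty(W_1)$, the function $g=Tu$ lies in $C^\vartheta$ and in every $H^t$ with $t<s_*$. The series $\sum_jh_j$ converges uniformly and in every $H^s$ with $s<s_*$. It satisfies $T(u-\sum_jh_j)=0$. The linear map $u\mapsto u-\sum_jh_j$ is injective because the balls are disjoint. ∎

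### B.6. Proofs of Theorems 3.5 and 4.2

**Upper bounds.** Take $\chi$ as in Sec. 4.1, and fix $b'>b$. For large $\ell$, let $k$ be the least power of $2$ with $k^{s_*}\ge\ell^{b'}$. Then $\ell\le k^{m/n-\epsilon_0}$ for some $\epsilon_0>0$, and $k^{s_*-s}\le\ell^{-s}$.

Define $Lf=(k^{s_*}A_kf,(1-\chi)f)$. By (B.4), $\|Lp\|\ge c\|p\|$ on $\mathcal P_\ell$ for large $\ell$. The least squares inverse $L^+$ of $L|_{\mathcal P_\ell}$ therefore has norm at most $C$. We have
$$
L^+Lf-f=L^+L(f-\Pi_\ell f)-(f-\Pi_\ell f).
$$
If $f$ is supported in $\Lambda_0$, then $Lf=(k^{s_*}A_kf,0)$. So (B.12) gives, for every $\epsilon>0$,
$$
\|L^+(k^{s_*}A_kf,0)-f\|\le C\ell^{\epsilon-s}\|f\|_{H^s}. \tag{B.16}
$$
In particular,
$$
\|f\|\le C\ell^{b'}\|Tf\|+C\ell^{\epsilon-s}\|f\|_{H^s}.
$$
After increasing $C$, this holds for all $\ell\ge1$. Optimizing over $\ell$ proves the stability estimate for every $\theta<s/(s+b)$.

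Algorithm 4.1 returns the real part of $L^+(k^{s_*}\hat y,0)$, and $\mathbb E_\rho\hat y=A_k\rho$. For a unit vector $y$, (B.2) gives
$$
\mathbb E_\rho|\langle\hat y-A_k\rho,y\rangle|^2\le\frac1K\int\rho\,\Big|\sum_\xi\bar y_\xi e^{-\mathrm i\xi\cdot Q}\Big|^2d\lambda\le\frac{CB}{K}.
$$
The map $y\mapsto L^+(k^{s_*}y,0)$ has rank at most $C\ell^n$ and norm at most $C\ell^{b'}$. With (B.16), this yields
$$
\sup_{\rho\in\mathcal F}\mathbb E_\rho\|\hat\rho-\rho\|^2\le C\ell^{2\epsilon-2s}+C\ell^{n+2b'}/K.
$$
Substituting $\ell=K^{1/(2s+2b+n)}$ proves the upper bound in Theorem 4.2.

**Perturbations with small push-forward.** Let $\rho_0\in\mathcal F$ be smooth and satisfy the defining inequality strictly. Choose a ball $W$ with $\rho_0>0$ on its closure, and take $W_0,W_1\subset W$ as in the proof of Theorem 3.3. Fix $0<t<s_*$ and put
$$
b_t=t\max\{n/m,\ s/(s-t)\}.
$$
Then $b_t\uparrow b$ as $t\uparrow s_*$.

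Place on the order of $\ell^n$ disjoint copies of a real smooth bump in $W_1$, each of width $1/\ell$ and unit $L^2$ norm. Every $u$ in their span satisfies $\|u\|_{H^a}\le C_a\ell^a\|u\|$ for $a\ge0$.

The conditions $\widehat{Tu}(\xi)=0$ for integer $|\xi|<k_1$ impose at most $Ck_1^m$ real linear constraints. Choose a dyadic $k_1\asymp\ell^{n/m}$ for which they remove at most half the dimensions. They define a subspace $\mathcal U$ of dimension $d\asymp\ell^n$.

For $u\in\mathcal U$ and $k\ge k_1$, apply (B.3) and (B.12) with cutoff frequency $k_1^{m/n}\asymp\ell$ and $a=s_*n/(n-m)$. Since $k^{s_*-a}\ell^a\le C$, we obtain $\|A_ku\|\le Ck^{\epsilon-s_*}\|u\|$. Taking $\epsilon<s_*-t$ and summing over $k\ge k_1$ gives
$$
\|Tu\|_{H^t}\le C\|u\|,\qquad\|Tu\|\le C\ell^{-tn/m}\|u\|.
$$

If $n/m\ge s/(s-t)$, put $\tilde u=u$. Otherwise apply Theorem B.3 to $g=Tu$, choose $J$ with $2^{J(s-t)}\asymp\ell^s$, and put
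$$
u'=u-\sum_{j\le J}h_j,\qquad \tilde u=u'-\varphi\int u'\,d\lambda,
$$
where $\varphi$ is a fixed smooth density supported in $W_0$. Note that $|\int u'|=|\int Tu'|\le C\|Tu'\|$.

In both cases, $u\mapsto\tilde u$ is linear, $\tilde u$ is supported in $W$ with integral zero, and
$$
\begin{aligned}
&\|\tilde u\|\ge\|u\|, &&\|\tilde u\|_{H^s}\le C\ell^s\|u\|,\\
&\|T\tilde u\|\le C\ell^{-b_t}\|u\|, &&\|\tilde u\|_\infty\le C\|u\|_{C^\vartheta}.
\end{aligned} \tag{B.17}
$$
Substituting $\tilde u$ in a stability estimate with exponent $\theta$ and letting $\ell\to\infty$ forces $\theta\le s/(s+b_t)$. Letting $t\uparrow s_*$ completes the proof of Theorem 3.5.

**The minimax lower bound.** Put $\delta=c_1\ell^{-s}$, and consider the ball of radius $\delta$ in $\mathcal U$. Each bump coefficient is a linear functional of norm at most one. It therefore exceeds $x\delta/\sqrt d$ in absolute value on at most a fraction $2e^{-cx^2}$ of this ball. By a union bound, on at least half of the ball,
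$$
\|u\|_{C^\vartheta}\le C\ell^\vartheta\delta\sqrt{\log\ell}.
$$
The right side tends to zero because $s>1/2>\vartheta$.

By comparison of volumes, a maximal $\delta/2$-separated subset of this part of the ball has at least $2^{d-1}$ points. For small $c_1$ and large $\ell$, (B.17) shows that the corresponding functions $\rho_0+\tilde u$ belong to $\mathcal F$ and are $\delta/2$-separated.

The function $T\rho_0$ is continuous and positive on $Q(\overline W)$. Bounding Kullback–Leibler divergence by chi-squared divergence, the law of $K$ observations under $\rho_0+\tilde u$ has divergence at most
$$
CK\|T\tilde u\|^2\le Cc_1^2K\ell^{-2s-2b_t}
$$
from their law under $\rho_0$. Take $\ell=K^{1/(2s+2b_t+n)}$, and take $c_1$ small enough that this is at most $d/10$.

Fano's inequality [23, Chapter 2] states that if $M$ laws have divergence at most $x$ from a common law, then every test among them has average error probability at least $1-(x+\log2)/\log M$. Here this probability is at least $1/2$ for large $K$. Every estimator therefore has maximal risk at least
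$$
\delta/8=cK^{-s/(2s+2b_t+n)}.
$$
Letting $t\uparrow s_*$ completes the proof of Theorem 4.2. ∎
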